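\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{disc}[theorem]{Discussion}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\trv}{\mathbf{t}}
\newcommand{\eps}{\epsilon}
\newcommand{\ldim}{\mathsf{Ldim}}
\numberwithin{equation}{section}

\begin{document}

\title[The height of good trees]{The height of good trees in Littlestone classes via packings and coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution on the domain of a hypothesis class is $\eps$-good if every hypothesis is constant on it up to error $\eps$. Such distributions act as virtual points. Malliaris and Moran showed that in a class of Littlestone dimension $d$, a mistake tree made of virtual points has height $O(d/(\frac12-\eps)^2)$. We ask whether the largest possible ratio of height to dimension tends to $1$ as $\eps$ tends to $0$. We show that it tends to $2$. The ratio is $2+2\sqrt{\eps}+O(\eps)$ for small $\eps$, and it is $\log_2\frac1\gamma+\log_2\log_2\frac1\gamma+\log_2\frac e4+o(1)$ as $\gamma=\frac12-\eps$ tends to $0$. The passage from $1$ to $2$ takes place while $\eps$ is exponentially small in $d$, along a curve which we determine. The main upper bound is a weighted Sauer-Shelah-Perles lemma. The matching constructions use list-decodable codes and covering codes.
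\end{abstract}

\maketitle

Good sets are useful in stability theory because they imitate single elements. In \cite{MM}, Malliaris and Moran measure the quality of this imitation by a number $d_\eps$, the greatest height of a shattered tree whose nodes are $\eps$-good distributions. It equals the Littlestone dimension $d$ when $\eps$ is below $2^{-(d+1)}$. Their theorem on excellent sets rests on the fact that $d_\eps=O(d)$ for each fixed $\eps<\frac12$.

This leaves a basic question. Suppose that the virtual points are very accurate, say $\eps=10^{-6}$, and that $d$ is large. Is a tree of virtual points then at most slightly taller than a tree of actual points? To make this precise, let $\kappa(\eps)$ be the supremum of $d_\eps/d$ over all Littlestone classes of positive dimension. Does $\kappa(\eps)$ tend to $1$ as $\eps\to0$?

We prove three main results. Definitions are in \S\ref{s:prior}, and $\log$ is to base $2$.

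\begin{enumerate}
\item The main theorem, Theorem \ref{t:main}. Informally, virtual points of any fixed accuracy can double the dimension. We find
\[ \kappa(\eps)=2+2\sqrt\eps+O(\eps),\qquad
\kappa(\tfrac12-\gamma)=\log\tfrac1\gamma+\log\log\tfrac1\gamma+\log\tfrac e4+o(1) \]
as $\eps\to0$ and $\gamma\to0$ respectively. The bound in \cite{MM} is $O(1/\gamma^2)$. The term $\log\log\frac1\gamma$ comes from adaptivity: it disappears if all nodes on a level must carry the same distribution (Theorem \ref{t:oblivious}).

\smallskip
\item Theorem \ref{t:small}. Informally, the doubling happens at exponentially small $\eps$. For $1<\tau<2$, trees of height $\tau d$ first appear at $\eps=F(\tau)^{-d+o(d)}$, where
\[ F(\tau)=\frac{2^\tau(\tau-1)^{\tau-1}}{\tau^\tau}. \]
This function has its minimum at $\tau=2$, and its other branch gives both formulas in (1).

\smallskip
\item Theorem \ref{t:ssp}. Informally, the Sauer-Shelah-Perles lemma holds for good trees once each drop in dimension is given a weight. This yields an explicit bound on $d_\eps$ for every $d$ and $\eps$, for instance $d_{1/3}\le4.6\,d$. The proof is a short induction and uses no regret bounds.
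\end{enumerate}

For a fixed $\eps$ in the middle of the range our upper and lower bounds on $\kappa(\eps)$ do not coincide; see \S\ref{s:open}.

\section{Introduction}

The question can be read in three languages, and the answer borrows from a fourth. We review each of them, together with the earlier work closest to ours.

\subsection{Context from combinatorics}
Good and excellent sets were introduced by Malliaris and Shelah \cite{MS} for the stable regularity lemma. A set of vertices is good if each vertex is adjacent to nearly all of it or to nearly none of it. A good set therefore divides the vertices in two, and a set is excellent if all such divisions leave it nearly intact. To find an excellent set one keeps dividing. The record of this process is a tree of good sets, and a bound on its height shows that the process stops.

In \cite{MS} the height is bounded by choosing an actual vertex from each good set, which requires $\eps$ to be exponentially small. Malliaris and Moran \cite{MM} removed this restriction. Recent quantitative work on stable regularity includes Coregliano and Jeronimo \cite{CJ}, who give bounds in terms of Littlestone dimension and compare goodness with excellence directly, and Conant and Terry \cite{CT}, who treat real-valued functions. Our subject is the trees themselves. In particular, our examples of tall trees are not meant to limit the size of excellent sets.

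\subsection{Context from online learning}
Littlestone \cite{Li} showed that $\ldim(\mch)$ is the least number of mistakes which a deterministic learner can guarantee on sequences consistent with $\mch$. A good tree of height $T$ lets an adversary pose $T$ questions, each distorted with probability at most $\eps$. It is shown in \cite{MM} that this forces regret $(\frac12-\eps)T$. Comparison with the optimal regret $O(\sqrt{dT})$ of \cite{BPS,ABD} then bounds $T$.

One expects distortion to harm a learner. Here, however, the distortion is built into the hypotheses, so it can also carry information about the target. Our examples are distorted copies of a complete tree in which this information saves the learner about half of its mistakes, or more.

\subsection{Context from model theory}
Littlestone dimension is an instance of Shelah's local $2$-rank \cite{Sh}, as Chase and Freitag observed \cite{CF}. A good distribution is a finite approximation to a type in the parameter variable. Realizing actual types does not change local rank, and $\kappa(\eps)$ measures how far this fails for the approximations.

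Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} study the closure of a class under adding virtual elements. They show that in a tree of height $s$, virtual leaves can be replaced by actual ones when $\eps$ is below $1/s$, and virtual internal nodes when $\eps$ is below $2^{-s}$ \cite[Lemmas 5.2 and 5.3]{MMM}. Our results describe what one round of adding virtual internal nodes can do above the second threshold.

\subsection{Context from coding theory}
We use the standard random constructions of list-decodable codes \cite{El91}, of zero-error list codes \cite{El88} and of covering codes \cite{CHLL}, and include their short proofs. In \S\ref{s:cover} the mistakes made in one block of a string describe an approximation to the next block. This idea is due to Gossner, Hern\'andez and Neyman \cite{GHN}, in a repeated game where a player who knows the future signals to a partner. In our setting there is no cooperating sender. The adversary decides which points are shown, in what order, and which signals are withheld, and most of \S\ref{s:cover} deals with this difference.

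\section{Prior results and the main theorem}\label{s:prior}

\begin{conv}
A hypothesis class is a set $\mch$ of functions from a finite or countable set $X$ to $\{0,1\}$. Trees are complete binary trees, and a tree of height $T$ has $2^T$ branches. If the internal nodes are labeled by points of $X$, each $h$ \emph{realizes} the branch which turns in direction $h(x)$ at a node labeled $x$. The tree is \emph{shattered} if every branch is realized, and $\ldim(\mch)$ is the greatest height of a shattered tree, with $\ldim(\emptyset)=-1$. Throughout, $0<\eps<\frac12$ and $\gamma=\frac12-\eps$.
\end{conv}

\begin{fact}[\cite{Li}]\label{f:lit}
If a deterministic learner makes at most $d$ mistakes on every sequence of examples consistent with $\mch$, then $\ldim(\mch)\le d$. If $\ldim(\mch)\le d$ and $x\in X$, then one of the two classes $\{h\in\mch:h(x)=y\}$, $y\in\{0,1\}$, has dimension at most $d-1$.
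\end{fact}

\begin{fact}[\cite{Bh}; see also {\cite[Theorem 5.1]{MM}}]\label{f:bh}
A class of dimension at most $d$ realizes at most $\binom{T}{\le d}$ branches of any $X$-labeled tree of height $T$.
\end{fact}

\begin{definition}[{\cite[\S3]{MM}}]
A distribution $P$ on $X$ is \emph{$\eps$-good} if for every $h\in\mch$ there is a value $\trv(h,P)\in\{0,1\}$ with
\[ \Pr_{x\sim P}[h(x)\ne\trv(h,P)]\le\eps. \]
An \emph{$\eps$-good tree} has an $\eps$-good distribution at each internal node, and $h$ realizes the branch which turns in direction $\trv(h,P)$ at a node labeled $P$. We write $d_\eps(\mch)$ for the greatest height of a shattered $\eps$-good tree. A tree is \emph{oblivious} if the label of a node depends only on its level.
\end{definition}

All our examples are finite and use uniform distributions on sets. So the lower bounds apply to trees of good sets as well.

\begin{fact}[{\cite[Corollary 3.8]{MM}}]
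If $\ldim(\mch)=d$, then $d_\eps(\mch)=O(d/\gamma^2)$.
\end{fact}

There is another easy bound. As in \cite[\S4]{MM}, each node may be replaced by a majority vote of $k=O(d/\gamma^2)$ points. Counting branches, in the spirit of the closure bounds of \cite{GGKM}, gives $2^T\le\binom{kT}{\le d}$ and hence $d_\eps=O(d\log(d/\gamma))$. This is not linear in $d$, so it does not bound $\kappa$.

\begin{definition}
Let $D(d,\eps)$ be the maximum of $d_\eps(\mch)$ over classes with $\ldim(\mch)\le d$, and let $\kappa(\eps)=\sup_{d\ge1}D(d,\eps)/d$.
\end{definition}

Both quantities are nondecreasing in $\eps$, and $D(d,\eps)\ge d$. Given two classes on disjoint domains, their product has dimension at most the sum of the dimensions, and good trees for the factors can be stacked. So $D(d,\eps)$ is superadditive in $d$, and Fekete's lemma gives $\kappa(\eps)=\lim_{d\to\infty}D(d,\eps)/d$.

\begin{theorem}\label{t:main}
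As $\eps\to0$,
\[ \kappa(\eps)=2+2\sqrt\eps+O(\eps). \]
As $\gamma\to0$,
\[ \kappa(\tfrac12-\gamma)=\log\frac1\gamma+\log\log\frac1\gamma+\log\frac e4+o(1). \]
\end{theorem}

The upper bounds are proved in \S\ref{s:ssp} and the lower bounds in \S\ref{s:cover}. As a first example, we locate the point at which $d_\eps$ can exceed $d$. One direction is the argument of \cite{MS}.

\begin{claim}\label{c:first}
For $d\ge1$, we have $D(d,\eps)=d$ if and only if $\eps<2^{-(d+1)}$.
\end{claim}

\begin{proof}
Suppose $\eps<2^{-(d+1)}$ and an $\eps$-good tree of height $d+1$ is shattered. Choose one hypothesis for each branch. By the union bound, each node $P$ has a point $x$ with $h(x)=\trv(h,P)$ for all $2^{d+1}$ chosen hypotheses. These points form a shattered tree, so the dimension exceeds $d$.

Conversely, take hypotheses $h_u$ for $u\in\{0,1\}^{d+1}$, and points $(j,v)$ for $1\le j\le d+1$ and $v\in\{0,1\}^{d+1}$. Let $h_u(j,v)$ be $u_j$ if $u\ne v$, and $1-u_j$ if $u=v$. No point divides the $2^{d+1}$ hypotheses equally, so the dimension is at most $d$. The uniform distribution $P_j$ on the points $(j,v)$ is $2^{-(d+1)}$-good with $\trv(h_u,P_j)=u_j$. Placing $P_j$ on level $j$ gives a shattered tree of height $d+1$.
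\end{proof}

We end the section with the properties of $F$ that will be needed.

\begin{rmk}\label{r:F}
Let $F(\tau)=2^\tau(\tau-1)^{\tau-1}/\tau^\tau$ for $\tau\ge1$, with $F(1)=2$. Then
\[ (\ln F)'(\tau)=\ln\frac{2(\tau-1)}{\tau},\qquad (\ln F)''(\tau)=\frac1{\tau(\tau-1)}. \]
So $F$ decreases from $2$ to $1$ on $[1,2]$ and increases to infinity on $[2,\infty)$. By Stirling's formula, if $k\to\infty$ and $T/k\to\tau>1$, then
\begin{equation}\label{e:stirling}
2^T\Big/\binom Tk=F(\tau)^k\,2^{o(k)}.
\end{equation}
Near the minimum,
\begin{equation}\label{e:near2}
F(2+t)=1+t^2/4+O(|t|^3).
\end{equation}
Finally $F(\tau)=(1+o(1))2^\tau/(e\tau)$ as $\tau\to\infty$, which inverts to
\begin{equation}\label{e:large}
\tau=\log F(\tau)+\log\log F(\tau)+\log e+o(1).
\end{equation}
\end{rmk}

\section{Upper bounds via a weighted Sauer-Shelah-Perles lemma}\label{s:ssp}

Fact \ref{f:bh} implies that at most $r^d(1+1/r)^T$ branches of an ordinary tree are realized, for every $r\ge1$. In this section we show that for good trees it is enough to replace $1/r$ by $w/r$, with a suitable weight $w$.

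\begin{theorem}\label{t:ssp}
Suppose that $r\ge w>1$ and
\begin{equation}\label{e:rw}
\frac1{r-1}+\frac1{w-1}\le\frac1\eps-2.
\end{equation}
Then a class of Littlestone dimension at most $d$ realizes at most $r^d(1+w/r)^T$ branches of any $\eps$-good tree of height $T$.
\end{theorem}

We first draw the consequence for heights. By Remark \ref{r:F}, the left side of
\begin{equation}\label{e:tau}
\frac1{F(\tau)-1}+\frac1{(\tau-1)F(\tau)-1}=\frac1\eps-2
\end{equation}
decreases continuously from $\infty$ to $0$ on $(2,\infty)$. Let $\tau(\eps)$ be the unique solution in this interval.

\begin{corollary}\label{c:upper}
For all $d$ and $\eps$ we have $D(d,\eps)\le\tau(\eps)\,d$. Consequently the upper bounds in Theorem \ref{t:main} hold.
\end{corollary}

\begin{proof}
Put $\tau=\tau(\eps)$, $w=F(\tau)$ and $r=(\tau-1)w$. Then $r>w>1$ and \eqref{e:rw} holds. Moreover
\[ \frac{2r}{r+w}=\frac{2(\tau-1)}\tau>1\qquad\text{and}\qquad r=\Bigl(\frac{2(\tau-1)}{\tau}\Bigr)^{\tau}. \]
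For a shattered tree, Theorem \ref{t:ssp} says that $(2r/(r+w))^T\le r^d$. Thus $T\le\tau d$.

As $\eps\to0$ we have $t=\tau(\eps)-2\to0$. By \eqref{e:near2} the left side of \eqref{e:tau} is $4t^{-2}(1+O(t))$, so $t=2\sqrt\eps+O(\eps)$. As $\gamma\to0$ we have $\tau(\eps)\to\infty$, and \eqref{e:tau} gives $F(\tau(\eps))=(1+o(1))/(4\gamma)$. Now apply \eqref{e:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ssp}]
We use induction on $T$, for all $d\ge0$ at once. Passing to a subclass, assume that $\mch$ has exactly one hypothesis for each realized branch. We must bound $|\mch|$. If $T=0$ or $d=0$ then $|\mch|\le1$, so assume $T,d\ge1$.

Let $P$ be the distribution at the root, and put
\[ B=r^{d-1}(1+w/r)^{T-1},\qquad \mch_y=\{h\in\mch:\trv(h,P)=y\},\qquad n_y=|\mch_y|/B. \]
The goal is $n_0+n_1\le r+w$. The members of $\mch_y$ realize distinct branches of a tree of height $T-1$. By induction, $n_y\le r$, and every subclass of $\mch_y$ of dimension at most $d-1$ has at most $B$ members.

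By Fact \ref{f:lit} there is $s:X\to\{0,1\}$ such that $\{h\in\mch:h(x)\ne s(x)\}$ has dimension at most $d-1$ for every $x$. Let $a_y=\Pr_{x\sim P}[s(x)\ne y]$, so that $a_0+a_1=1$. For each $h\in\mch_y$,
\[ \Pr_{x\sim P}[\,s(x)\ne y\text{ and }h(x)=y\,]\ge a_y-\eps. \]
On the other hand, if $s(x)\ne y$ then at most $B$ members of $\mch_y$ have $h(x)=y$. Summing over $h\in\mch_y$ and dividing by $B$ gives
\begin{equation}\label{e:double}
n_y(a_y-\eps)\le a_y .
\end{equation}

Suppose that $n_0+n_1>r+w$. Then $n_0,n_1\in(w,r]$. Write $\psi(t)=1/(t-1)$. By \eqref{e:double} we have $a_y\le\eps(1+\psi(n_y))$, and adding the two inequalities gives
\[ \frac1\eps-2\le\psi(n_0)+\psi(n_1). \]
But $\psi$ is strictly decreasing and convex on $[w,r]$, so
\[ \psi(n_0)+\psi(n_1)<\psi(n_0)+\psi(r+w-n_0)\le\psi(r)+\psi(w). \]
This contradicts \eqref{e:rw}.
\end{proof}

\begin{disc}
The proof compares the two kinds of majority considered in \cite[\S6]{MM}. The value $\trv(h,P)$ is a majority by measure, taken over points. The value $s(x)$ is a majority by dimension, taken over hypotheses. Inequality \eqref{e:double} says that a side of the root which often disagrees with $s$ cannot be much larger than a class of smaller dimension.
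\end{disc}

\section{Tall trees via packings}\label{s:pack}

In this section $\eps$ tends to $0$ as $d$ grows. We determine how the height rises from the value $d$ of Claim \ref{c:first} to $2d$.

\begin{theorem}\label{t:small}
Let $1\le\tau_0\le2$. Suppose that $\eps_d\to0$ and $\eps_d^{1/d}\to1/F(\tau_0)$. Then
\[ \lim_{d\to\infty}\frac{D(d,\eps_d)}d=\tau_0, \]
and the same limit is obtained using only oblivious trees. In particular, $D(d,\eps_d)=(2+o(1))d$ whenever $\eps_d\to0$ and $\eps_d=2^{-o(d)}$.
\end{theorem}

The upper bound comes from sampling. Unlike in Claim \ref{c:first}, we ask only that most branches survive.

\begin{lemma}\label{l:sample}
If a class of dimension at most $d$ shatters an $\eps$-good tree of height $T$, then $T\eps\ge2^{-T}\sum_{i>d}\binom Ti$.
\end{lemma}

\begin{proof}
Replace each node by a point drawn from its distribution. A hypothesis still realizes its former branch with probability at least $1-T\eps$. So for some outcome at least $(1-T\eps)2^T$ branches are realized. Now use Fact \ref{f:bh}.
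\end{proof}

For the lower bound, each actual point will report one coordinate of a string, except on a Hamming ball of its own. The balls form a packing of small multiplicity.

\begin{lemma}\label{l:pack}
Let $0\le R<T$, $L\ge1$ and $q>2L$ be integers with
\[ qT\,2^{-T}\binom T{\le R}\le2^{-T/L}. \]
Then some class of dimension at most $T-R+2L$ shatters an oblivious $(L/q)$-good tree of height $T$.
\end{lemma}

\begin{proof}
Let $X=[T]\times[q]$, where $[n]=\{1,\dots,n\}$. For each $x\in X$ choose $z_x\in\{0,1\}^T$ uniformly and independently, and let $B_x$ be the Hamming ball of radius $R$ about $z_x$. A fixed string lies in more than $L$ of these balls with probability at most $(2^{-T/L})^{L+1}<2^{-T}$. So we may fix the balls so that every string lies in at most $L$ of them.

For $u\in\{0,1\}^T$ let $h_u(j,a)=u_j$ if $u\notin B_{(j,a)}$, and $h_u(j,a)=0$ otherwise. Then $h_u(j,a)\ne u_j$ for at most $L$ points of $X$. Hence the uniform distribution $P_j$ on $\{j\}\times[q]$ is $(L/q)$-good, with $\trv(h_u,P_j)=u_j$. This gives the tree.

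Consider the following learner, with target $h_u$. On a point seen before, it repeats the correct label. On new points it predicts $0$ until its first mistake, say at $x$. It then knows that $u\notin B_x$, so the complement $v$ of $z_x$ differs from $u$ in at most $T-R-1$ places. From then on it predicts $v_j$ at a new point $(j,a)$, and flips $v_j$ if this is wrong.

A mistake with $h_u(j,a)=u_j$ lowers the distance from $v$ to $u$ by one. Any other mistake raises it by one, and there are at most $L$ of those. The total number of mistakes is therefore at most $1+(T-R-1)+2L$, and Fact \ref{f:lit} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:small}]
For the upper bound, the case $\tau_0=2$ follows from Corollary \ref{c:upper}, since $\tau(\eps_d)\to2$. Otherwise let $\tau_0<\tau<2$. A shattered tree of height $T=\lceil\tau d\rceil$ would give
\[ \eps_d\ge\frac{1}{T2^T}\binom T{d+1}=F(\tau)^{-d}\,2^{o(d)} \]
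by Lemma \ref{l:sample} and \eqref{e:stirling}. As $F(\tau)<F(\tau_0)$, this fails for large $d$.

The lower bound is trivial if $\tau_0=1$. Otherwise let $1<\tau<\tau_0$, and put
\[ T=\lfloor\tau d\rfloor,\qquad L=\lceil\sqrt d\,\rceil,\qquad R=T-d+2L. \]
For large $d$ we have $R<T/2$. So $\binom T{\le R}$ is within a factor $T$ of $\binom TR=\binom T{d-2L}$. By \eqref{e:stirling}, Lemma \ref{l:pack} applies with some $q=F(\tau)^d2^{-o(d)}$, and yields a class of dimension at most $d$. As $F(\tau)>F(\tau_0)$, we have $L/q\le\eps_d$ for large $d$.
\end{proof}

\section{Tall trees via coverings}\label{s:cover}

In \S\ref{s:pack} only the first mistake gave the learner extra information. To match Corollary \ref{c:upper} we make nearly every mistake do so. For $m>1$, let $\tau_m>2$ be the solution of $F(\tau_m)=m$.

\begin{theorem}\label{t:cover}
Let $q$ be an integer.
\begin{enumerate}
\item If $q\ge2$, then $\kappa\bigl(\frac q{2q+1}\bigr)\ge\tau_q$.
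\item If $q\ge3$ and $m=\frac q{q-1}$, then $\kappa\bigl(\frac1q\bigr)\ge\tau_m\big/\bigl(1+2\frac{\log m}{\log q}\bigr)$.
\end{enumerate}
\end{theorem}

Let us first see that this completes the main theorem.

\begin{proof}[Proof of Theorem \ref{t:main}]
The upper bounds are Corollary \ref{c:upper}. For small $\eps$, apply (2) with $q=\lceil1/\eps\rceil$. Then $m=1+\eps+O(\eps^2)$, so $\tau_m=2+2\sqrt\eps+O(\eps)$ by \eqref{e:near2}. The denominator in (2) is $1+O(\eps)$, and $\kappa(\eps)\ge\kappa(1/q)$.

For small $\gamma$, apply (1) with $q=\lfloor\eps/(1-2\eps)\rfloor$. Then $q/(2q+1)\le\eps$ and $q=(1+o(1))/(4\gamma)$. The result follows from \eqref{e:large}.
\end{proof}

Here is the plan. A branch of the tree spells a long text, divided into pages. Each page has an approximation taken from a covering code, called its key. A learner who knows the key errs mainly where the page differs from it. We arrange that each such mistake gives $\log m$ bits of information about the key of the following page. The adversary may hold back these mistakes in order to hide that key. The learner then acquires the missing bits on the following page, again at $\log m$ bits per mistake, so the adversary has gained nothing.

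\begin{conv}\label{conv:cases}
We treat the two parts of Theorem \ref{t:cover} together. In the \emph{sparse case}, $m=q$ and $\eps=q/(2q+1)$. In the \emph{dense case}, $m=q/(q-1)$ and $\eps=1/q$.

Fix positive integers $n,R$ and a set $C\subseteq\{0,1\}^n$ with
\begin{equation}\label{e:code}
2|C|\le m^R,
\end{equation}
such that every $u\in\{0,1\}^n$ is within distance $R$ of a chosen \emph{center} $c(u)\in C$. Let $R'=0$ in the sparse case, and $R'=\lceil R\log m/\log q\rceil$ in the dense case. Let $g,K$ be positive integers, which will later tend to infinity, and put
\[ M=gR,\qquad M'=gR',\qquad \Gamma=2nq,\qquad \ell=\Gamma+1,\qquad E=\Gamma+\ell(\Gamma+1). \]
Note that $E$ does not depend on $g$ or $K$.
\end{conv}

\begin{definition}
A \emph{word} is an element of $\{0,1\}^n$, a \emph{page} is a sequence of $g$ words, and a \emph{text} is a sequence of $K+1$ pages. The \emph{key} of a page is the sequence of centers of its words, an element of $C^g$.

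A \emph{slot} is an element of $[g]\times[n]\times\{\mathrm{own},\mathrm{next}\}$. A \emph{test} is a pair $(\pi,a)$, where $\pi$ is a slot and $a\in[q]$. Suppose that each key $\mathbf c$ is given a symbol $\phi(\mathbf c,\pi)\in[q]$ in each slot $\pi$. In the sparse case, $\mathbf c$ \emph{passes} $(\pi,a)$ if $\phi(\mathbf c,\pi)=a$. In the dense case, it passes if $\phi(\mathbf c,\pi)\ne a$. Otherwise it \emph{fails}.
\end{definition}

\begin{lemma}\label{l:list}
The symbols can be chosen so that for any $M$ distinct tests, at most $\ell$ keys pass them all. In the dense case we may also require that for any $M'$ distinct tests, at most $\ell$ keys fail them all.
\end{lemma}

\begin{proof}
Choose all symbols uniformly and independently. Consider $t\ge1$ distinct tests in one slot. In the sparse case a key passes them all with probability at most $q^{-t}$. In the dense case it passes them all with probability $1-t/q\le m^{-t}$, and fails them all with probability at most $q^{-t}$. So a key passes $M$ given tests with probability at most $m^{-M}$. In the dense case it fails $M'$ given tests with probability at most $q^{-M'}\le m^{-M}$.

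There are $g\Gamma$ tests and $|C|^g$ keys. By \eqref{e:code}, the probability that some set of tests and some $\ell+1$ keys violate the lemma is at most
\[ 2\cdot2^{g\Gamma}\bigl(|C|^gm^{-M}\bigr)^{\ell+1}\le2^{1+g\Gamma-g(\ell+1)}=2^{1-2g}<1.\qedhere \]
\end{proof}

Fix such symbols. We now define the class.

\begin{definition}\label{d:class}
A \emph{site} is a pair $(p,j)$, where $p$ is a sequence of fewer than $Kg$ words and $j\in[n]$. The \emph{points} at this site are the tuples $x=(p,j,a,\delta)$ with $a\in[q]$. Here $\delta\in\{0,1\}$ in the sparse case, and $\delta=0$ in the dense case.

Suppose that $p$ has $(k-1)g+(i-1)$ words, with $k\in[K]$ and $i\in[g]$. Then $x$ is \emph{on page $k$}. Its \emph{own test} is $((i,j,\mathrm{own}),a)$ and is applied to the $k$th key of a text. Its \emph{next test} is $((i,j,\mathrm{next}),a)$ and is applied to the $(k+1)$st key.

Each text $h$ assigns to $x$ a \emph{provisional value} $h^\circ(x)$ and a value $h(x)$. If $h$ does not begin with $p$, both are $\delta$. Otherwise let $u$ be the word of $h$ following $p$, let $c=c(u)$, and call $(c_j,u_j)$ the \emph{type} of $h$ at the site. Set
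\begin{align*}
h^\circ(x)&=\begin{cases}1&\text{if $c_j=1$ and $h$ passes the own test,}\\ \delta&\text{otherwise,}\end{cases}\\
h(x)&=\begin{cases}u_j&\text{if $u_j\ne c_j$ and $h$ passes the next test,}\\ h^\circ(x)&\text{otherwise.}\end{cases}
\end{align*}
Let $X$ consist of all these points and one further point $x_0$, where every text has value $0$. Let $\mch$ be the class of functions on $X$ given by texts.
\end{definition}

Writing $\alpha$ and $\alpha'$ for the indicators that $h$ passes the own test and the next test, the definition reads as follows.
\begin{equation}\label{e:table}
\begin{array}{c|cccc}
\text{type }(c_j,u_j)&(0,0)&(1,1)&(0,1)&(1,0)\\ \hline
h(x)&\delta&\delta\vee\alpha&\delta\vee\alpha'&(\delta\vee\alpha)\wedge\neg\alpha'
\end{array}
\end{equation}

\begin{claim}\label{c:tree}
$\mch$ shatters an $\eps$-good tree of height $Kgn$.
\end{claim}

\begin{proof}
In the sparse case, let $P_{p,j}$ be uniform on the $2q$ points at $(p,j)$ together with $x_0$. For the four types in \eqref{e:table}, the number of these points with value $1$ is respectively $q$, $q+1$, $q+1$, and at most $q$. In the dense case, let $P_{p,j}$ be uniform on the $q$ points at $(p,j)$. The corresponding numbers are $0$, $q-1$, $q-1$, and at most $1$. A text not beginning with $p$ behaves as in type $(0,0)$.

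So in both cases $P_{p,j}$ is $\eps$-good, and $\trv(h,P_{p,j})=u_j$ whenever $h$ begins with $p$ followed by $u$. Place $P_{p,j}$ at every node whose address is $p$ followed by $j-1$ further bits. Each text then realizes the branch spelled by its first $K$ pages.
\end{proof}

The main work is to bound the dimension.

\begin{lemma}\label{l:learn}
$\ldim(\mch)\le Kg+(K+1)(M+2M'+3E)$.
\end{lemma}

\begin{proof}
We describe a learner. Let $V$ be the set of texts consistent with the examples so far, and let $\mcl_k$ be the set of $k$th keys of texts in $V$. These sets only shrink. A sequence of words is \emph{known} if every text in $V$ begins with it. A point on page $k$ is \emph{live} if, when it is presented, some key in $\mcl_{k+1}$ passes its next test. Given $x$, the learner uses the first of the following rules which applies.

\begin{enumerate}
\item[(R1)] If all texts in $V$ have the same value at $x$, predict that value.
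\item[(R2)] (Dense case only.) If $x$ is live and there has been a mistake on a live point at the same site, predict the correct label of the most recent such mistake.
\item[(R3)] Predict $\min_{h\in V}h^\circ(x)$.
\end{enumerate}

Fix a target text and a sequence of examples consistent with it. Rule (R1) never errs, so each point causes at most one mistake.

\smallskip
\emph{Step 1: entry mistakes and settled mistakes.}
After a mistake at $x=(p,j,a,\delta)$, the sequence $p$ is known. This is clear if the correct label is not $\delta$. If (R2) was used, it follows by induction from the earlier mistake at the same site. In the remaining case (R3) predicted $1-\delta$. Since $h^\circ(x)\ge\delta$ always, this means that $\delta=0$ and $h^\circ(x)=1$ on all of $V$, so $p$ was already known.

In particular, $p$ is an initial segment of the target. Call the mistake an \emph{entry mistake} if $p$ was not known before it. There are at most $Kg$ of these.

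Say that the mistake is \emph{settled} once it has occurred and $p$ together with the following word is known. From then on, all texts in $V$ have the target's type at this site. At any time the unsettled mistakes share the same $p$, namely the longest known sequence of words. So at most $\Gamma$ mistakes are unsettled at any time.

\smallskip
\emph{Step 2: a counting principle.}
Say that a mistake \emph{certifies a pass} of a test for $k$ if, once it is settled, every key in $\mcl_k$ passes that test. Define \emph{certifies a failure} in the same way. Say that a mistake \emph{shrinks} $\mcl_k$ if some key which was in $\mcl_k$ just before the mistake is absent once it is settled.

\begin{quote}
$(*)$ Suppose that a sequence of mistakes certify passes of distinct tests for $k$, and that all of them after the first $M+\Gamma$ shrink $\mcl_k$. Then the sequence has length at most $M+E$. In the dense case the same holds for failures, with $M'$ in place of $M$.
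\end{quote}

Indeed, after the first $M+\Gamma$ of these mistakes at least $M$ are settled, so $|\mcl_k|\le\ell$ by Lemma \ref{l:list}. Divide the remaining mistakes into consecutive groups of $\Gamma+1$. By the end of each complete group one of its members is settled, so $\mcl_k$ loses a key during that group. The target's key is never lost. Hence there are fewer than $\ell$ complete groups, and the length is at most $M+\Gamma+\ell(\Gamma+1)$. The argument for failures is the same.

\smallskip
\emph{Step 3: the two kinds of mistakes under \textup{(R3)}.}
Consider a mistake under (R3) at a point $x$ on page $k$, other than an entry mistake. Let $(c_j,u_j)$ be the target's type. There are three possibilities.

\begin{enumerate}
\item[(a)] The prediction is $1$ and the label is $0$. Then $h^\circ(x)=1$ on $V$. So every text surviving this example has type $(1,0)$ and passes the next test.
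\item[(b)] The prediction is $0$, the label is $1$, and $c_j=0$. Then $\delta=0$. By \eqref{e:table} the type is $(0,1)$, and once the mistake is settled every text in $V$ passes the next test.
\item[(c)] The prediction is $0$, the label is $1$, and $c_j=1$. Again $\delta=0$. By \eqref{e:table}, once the mistake is settled every text in $V$ passes the own test.
\end{enumerate}

Call (a) and (b) \emph{offset mistakes}. They occur at sites where $u_j\ne c_j$, and certify a pass of the next test for $k+1$. Call (c) a \emph{center mistake}. It certifies a pass of the own test for $k$.

A center mistake also shrinks $\mcl_k$. Before it, $p$ was known and some $h\in V$ had $h^\circ(x)=0$. The $k$th key of this $h$ either has center bit $0$ at this site or fails the own test. In both cases that key is absent once the mistake is settled.

Next, each site has at most one offset mistake. In the dense case, an offset mistake occurs at a live point, because the target passes the next test. After it, (R3) is not used on any live point at that site. In the sparse case, the target passes the next test for only one value of $a$, so only $(p,j,a,0)$ and $(p,j,a,1)$ are in question. For type $(0,1)$, case (b) requires $\delta=0$. For type $(1,0)$, a mistake of kind (a) at one of the two points forces the value $0$ at the other for all of $V$.

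A page differs from its key in at most $gR$ places. So each page has at most $M$ offset mistakes.

\smallskip
\emph{Step 4: counting the mistakes under \textup{(R3)}.}
For $k\in[K+1]$, list in order of occurrence the offset mistakes on page $k-1$ and the center mistakes on page $k$. They certify passes for $k$. The tests are distinct: offset mistakes use distinct slots marked ``next'', and center mistakes are at distinct points with $\delta=0$ and use slots marked ``own''.

Suppose the list has more than $M+\Gamma$ members. At most $M$ are offset mistakes, so one of the first $M+\Gamma$ is a center mistake. After it, the first $k-1$ pages are known. From then on, the value of a text in $V$ at a point on page $k-1$ depends only on its $k$th key. At any later offset mistake on page $k-1$, rule (R1) did not apply, so some key in $\mcl_k$ gave the wrong value and is removed at once. Center mistakes shrink $\mcl_k$ by Step 3.

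By $(*)$ the list has length at most $M+E$. So apart from entry mistakes, (R3) makes at most $(K+1)(M+E)$ mistakes. This finishes the sparse case.

\smallskip
\emph{Step 5: counting the mistakes under \textup{(R2)}.}
We are now in the dense case. At a site where $p$ is an initial segment of the target, call a point \emph{false} if its correct label differs from $u_j$. By \eqref{e:table} there is at most one false point at each site.

By (R2), the successive mistakes on live points at one site have alternating labels. So there are at most three of them, and if there are at least two then one is at the false point. The first is not made under (R2). It follows that the number of mistakes under (R2) is at most twice the number of mistakes on live false points.

Consider a mistake on a live false point on page $k$. The target's type is not $(0,0)$.

If the type is $(0,1)$ or $(1,0)$, then by \eqref{e:table} the mistake certifies a failure of the next test for $k+1$. Since the point was live, it shrinks $\mcl_{k+1}$.

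If the type is $(1,1)$, the label is $0$, and the mistake certifies a failure of the own test for $k$. Since (R1) did not apply, some $h\in V$ had value $1$. This $h$ begins with $p$, and by \eqref{e:table} its $k$th key either has center bit $0$ at this site or passes the own test. So the mistake shrinks $\mcl_k$.

For a fixed key index, distinct points give distinct tests here. By $(*)$, there are at most $(K+1)(M'+E)$ mistakes on live false points.

\smallskip
Adding the counts of Steps 1, 4 and 5, the learner makes at most
\[ Kg+(K+1)(M+E)+2(K+1)(M'+E) \]
mistakes. Fact \ref{f:lit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cover}]
By Claim \ref{c:tree} and Lemma \ref{l:learn},
\[ \kappa(\eps)\ge\frac{Kgn}{Kg+(K+1)(gR+2gR'+3E)}. \]
Letting $g,K\to\infty$ gives $\kappa(\eps)\ge n/(1+R+2R')$, for any $n,R,C$ as in Convention \ref{conv:cases}.

Fix $2<\tau<\tau_m$, let $R$ be large, and put $n=\lfloor\tau R\rfloor$. Choose $\lceil n2^n/\binom nR\rceil$ words uniformly and independently. The probability that some word is at distance more than $R$ from all of them is at most $2^ne^{-n}<1$. So by \eqref{e:stirling} there is a suitable covering $C$ with $|C|\le F(\tau)^R2^{o(R)}$. Since $F(\tau)<m$, condition \eqref{e:code} holds for large $R$. Let $R\to\infty$ and then $\tau\to\tau_m$.
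\end{proof}

\begin{disc}
With $\rho=1/\tau$ and $H$ the binary entropy, the equation $F(\tau)=m$ says
\[ H(\rho)+\rho\log m=1. \]
Of each bit of the text, $H(\rho)$ is accounted for by the positions of the mistakes, and $\rho\log m$ by the information they carry. The case $m=3$ is the equation found in the game of \cite{GHN}.

The dependence of the points on the prefix $p$ is used in Step 4. A center mistake on page $k$ reveals page $k-1$. Without this, the adversary could first collect center mistakes until the $k$th key is known, and then return for the offset mistakes on page $k-1$.
\end{disc}

\section{Oblivious trees}

The doubling in Theorem \ref{t:small} already occurs for oblivious trees. We now show that near $\eps=\frac12$ the adaptivity in \S\ref{s:cover} cannot be avoided.

\begin{theorem}\label{t:oblivious}
If a class of dimension at most $d$, where $d\ge1$, shatters an oblivious $\eps$-good tree of height $T$, then $T\le d\,(\log\frac1\gamma+6)$.
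\end{theorem}

\begin{proof}
Put $L=\log(8/\gamma)>4$, and suppose that $T>d(L+3)$. Truncating the tree, we may assume $T=\lfloor d(L+3)\rfloor+1\le2dL$. Let $P_1,\dots,P_T$ label the levels, and keep one hypothesis for each branch. We show by induction on $k\le d$ that every nonempty subclass $V$ of dimension at most $k$ satisfies
\begin{equation}\label{e:obl}
\log|V|\le\sum_{i=1}^k\Bigl(L+2\log\frac di\Bigr).
\end{equation}
This is clear if $k=0$ or $\log|V|\le kL$. Otherwise $\log|V|/T>k/(2d)$.

Let $p_j$ be the fraction of $h\in V$ with $\trv(h,P_j)=1$. By subadditivity of entropy, $H(p_j)>k/(2d)$ for some $j$. The standard inequality $H(p)\le2\sqrt{p(1-p)}$ then gives $p_j(1-p_j)>k^2/(16d^2)$.

If $\trv(h,P_j)=1$ and $\trv(h',P_j)=0$, then $h(x)=1$ and $h'(x)=0$ with probability at least $2\gamma$ for $x\sim P_j$. Averaging over pairs from $V$, there is a point $x$ such that the fraction $f$ of $h\in V$ with $h(x)=1$ satisfies
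\[ f(1-f)\ge2\gamma\,p_j(1-p_j)>2^{-L}(k/d)^2. \]
So each side of $x$ contains more than a $2^{-L}(k/d)^2$ fraction of $V$. One side has dimension at most $k-1$, and \eqref{e:obl} follows by induction.

Applied to the whole class, \eqref{e:obl} gives
\[ T\le dL+2\log(d^d/d!)\le d(L+2\log e)<d(L+3), \]
a contradiction.
\end{proof}

\section{Some open problems}\label{s:open}

The results above leave several questions.

\begin{enumerate}
\item What is $\kappa(\eps)$ for a fixed $\eps$? For example, Theorem \ref{t:cover} and Corollary \ref{c:upper} give $4.4<\kappa(2/5)<5.6$. We do not know whether $\kappa$ is continuous on $(0,\frac12)$.

\item What is the least $\eps$ for which $D(d,\eps)\ge2d$? It is at least $1/(8d)$ by Lemma \ref{l:sample}, and it tends to $0$ by Theorem \ref{t:main}. Is it of order $1/d$?

\item Does the term $2\sqrt\eps$ in Theorem \ref{t:main} require adaptivity, as the term $\log\log\frac1\gamma$ does?

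\item Suppose that the nodes must be $\eps$-excellent sets. Can such virtual points still double the dimension?
\end{enumerate}

\end{document}
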